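\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\xo}{x^{\mathsf{OPT}}}
\newcommand{\bt}{\bar\tau}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}

\title{CHEF: The Optimal Computation Time of Heterogeneous Agents\\ in High-Dimensional Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast agents of different speeds can minimize the sum of their objectives when fast agents may serve as surrogates for slow ones. Agent $i$ returns a gradient after $\tau_i$ rounds, Newton-type agents answer at once, and communication is not charged. The similarity of the local Hessians is described by an arbitrary known compact convex set on which the sum is strongly convex. For high-dimensional quadratic problems and agents that accept one request per round, we find the optimal linear rate of every such system. The minimax error after $t\ge\bt=\max_i\tau_i$ rounds, over all randomized methods, lies between $1/T_t(y_*)$ and $1/T_{t-\bt+1}(y_*)$. Here $T_t$ is the Chebyshev polynomial, and $y_*$ solves an extremal problem for polynomials of degrees $\tau_i$. The upper bound is given by CHEF, a \textit{\underline{C}hebyshev \underline{he}terogeneous \underline{f}ramework}. If agents handle only one request at a time, recursive preconditioning is optimal within a factor $O(\log^{3/2}(2\bt))$ whenever $\arcosh y_*\le1$. Both upper rates extend asymptotically to twice continuously differentiable objectives. We evaluate the optimal rate in three families of systems. In one of them, every method pays a factor $\exp(\Theta(\sqrt{\log\kappa}))$ beyond $\sqrt\kappa$, where $\kappa$ is the condition number.
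\end{abstract}

\section{Introduction}
The machines in a distributed system often differ in speed by orders of magnitude. Some can solve linear systems with their local Hessians in the time that others need for one gradient. We consider $n$ such agents and the problem
\begin{equation}\label{prob}
\min_{x\in\RR^d}\ f(x)=\sum_{i=1}^n f_i(x),
\end{equation}
where only agent $i$ can evaluate $f_i$.

Niu and Wei \cite{dish} proposed DISH to exploit this heterogeneity. It lets each agent take gradient-type or Newton-type updates, and it converges linearly for every such choice. Their experiments tend to improve as Newton-type agents are added. Their proved rate, however, is set by the least favorable agent. This leaves the motivating question open: \emph{how much can the capable agents speed up the whole system, and which method obtains that speedup?}

The answer must depend on the data as well as the hardware. A fast agent can stand in for a slow one to the extent that their Hessians are related. Such relations may be additive or multiplicative, and they may concern pairs, clusters or weighted averages of agents. With many speeds, surrogates can have surrogates of their own, and all agents can work concurrently.

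For quadratic objectives, we reduce all of these possibilities to one question about polynomials. Replace the Hessian of agent $i$ by a scalar polynomial whose degree is at most the agent's response time. Require the polynomials to obey, on $[-1,1]$, the inequalities known for the Hessians. \emph{How close to the right of $1$ can their sum vanish?} The closest possible root determines the optimal linear rate exactly. Polynomials with that root give a hard instance, and a dual certificate that no closer root exists gives an algorithm.

\vskip4pt
\noindent\textbf{Related Works.}
The hybrid methods in \cite{dish,dishj,fedhybrid,hippo} converge linearly under mixed updates, but they come without matching lower bounds. Optimal complexities are known for agents of equal speed \cite{scaman}, and for stochastic gradients with unequal speeds \cite{tyurin}. These results do not use Hessian similarity.

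Similarity is used by DANE \cite{dane}, DiSCO \cite{disco} and statistical preconditioning \cite{spag}. For one surrogate and one additive similarity constant, the optimal order of the number of rounds follows from \cite{arjevani,kovalev}. Recent work separates the costs of components with different similarity constants \cite{bylinkin}, nests sliding over several components \cite{nguyen}, and updates dual blocks at different rates \cite{zhang}. Much of this literature gives finite-time guarantees for non-quadratic functions, which we do not. We instead treat every profile of speeds and every convex similarity constraint, and we determine the rate exactly. We know of no earlier characterization of this kind.

Several of our tools are established. For one gradient-type agent, our main theorem reduces to the classical Chebyshev bound, whose deterministic optimality is due to Nemirovsky \cite{nemirovsky}. Random rotations are used for randomized lower bounds in \cite{chewi}, and for batches of queries in \cite{novoselov}. Analytic interpolation has been used to find optimal rates on quadratics \cite{ugrinovskii}. Recursive Chebyshev preconditioning comes from multilevel methods \cite{amli} and is central to Laplacian solvers \cite{spielman}.

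\vskip4pt
\noindent\textbf{Contributions.}
All results concern the model of Section \ref{sec:pre}, which charges computation time only. Finite-time results are for quadratics, and lower bounds require large dimension.
\begin{itemize}
\item For pipelined agents, we determine the minimax time to any accuracy within an additive $\bt$ rounds (Theorem \ref{thm:main}).
\item For agents that handle one request at a time, we show that recursive preconditioning loses at most a factor $O(\log^{3/2}(2\bt))$, provided the optimal rate exponent is at most one per round (Theorem \ref{thm:serial}).
\item We extend both upper rates asymptotically to non-quadratic objectives (Corollary \ref{cor:smooth}).
\item We evaluate the rate for the two agent types of DISH, for pairwise similarity with arbitrary speeds, and for a hierarchy with multiplicative similarity (Section \ref{sec:cases}).
\end{itemize}

\vskip4pt
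\noindent\textbf{Notations.}
The Chebyshev polynomials satisfy $T_k(\cos\omega)=\cos k\omega$ and $T_k(\cosh r)=\cosh kr$. For $H\succ0$, we write $\|x\|_H^2=x^\top Hx$ and use the same symbol for the induced operator norm. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, except in Setup 3, where they depend on $\chi$.

\section{Preliminaries}\label{sec:pre}
This section describes the problem class, the cost model and the extremal problem.

\vskip4pt
\noindent\textbf{Curvature Set.}
We collect what is known about the Hessians in one set.

\begin{assumption}\label{ass:K}
Each $f_i$ is twice continuously differentiable. There is a known nonempty compact convex set $\cK\subset\RR^n$, with $\sum_ia_i>0$ for all $a\in\cK$, such that
\[
\big(v^\top\nabla^2f_1(x)v,\dots,v^\top\nabla^2f_n(x)v\big)\in\cK
\quad\text{for all $x$ and all unit vectors $v$.}
\]
\end{assumption}

The Hessian bounds in \cite{dish} correspond to the box $\prod_i[s_i,\ell_i]$. The bound $\|\nabla^2f_i-\nabla^2f_j\|\le\delta$ adds the constraint $|a_i-a_j|\le\delta$. In general, a matrix inequality $b_0I+\sum_ib_i\nabla^2f_i\succeq0$ adds the constraint $b_0+\sum_ib_ia_i\ge0$. The sum $f$ is strongly convex, and we denote its minimizer by $\xo$. For quadratics we write $H_i=\nabla^2f_i$ and $H=\sum_iH_i$.

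\vskip4pt
\noindent\textbf{Response Times.}
Time is measured in rounds.

\begin{assumption}\label{ass:time}
Agent $i$ has a known integer response time $\tau_i\ge0$, and $\bt=\max_i\tau_i\ge1$.
\begin{itemize}
\item[(a)] An agent with $\tau_i\ge1$ is gradient-type. A request $x$ made at time $k$ is answered by $\nabla f_i(x)$ at time $k+\tau_i$.
\item[(b)] An agent with $\tau_i=0$ is Newton-type. Its gradients and Hessians are available at once.
\item[(c)] Communication and all other computation, including linear solves with the Hessians of Newton-type agents, take no time.
\end{itemize}
\end{assumption}

Gradient-type agents are \emph{pipelined} if they accept one request in every round. They are \emph{serial} if they must finish one request before accepting another. Lower bounds for pipelined agents also hold for serial agents, and on every communication network. For quadratics, a product $H_iv=\nabla f_i(v)-\nabla f_i(0)$ costs one request once $\nabla f_i(0)$ is known.

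For pipelined agents, we define the minimax error
\[
e(t)=\sup_d\ \inf_{\text{methods}}\ \sup_{f_1,\dots,f_n}\ \frac{\mathbb E\|\hat x-\xo\|_H}{\|\xo\|_H}.
\]
The infimum is over all randomized methods that output $\hat x$ at time $t$. The last supremum is over quadratics on $\RR^d$ that satisfy Assumption \ref{ass:K} and have $\xo\ne0$.

\vskip4pt
\noindent\textbf{Extremal Problem and Its Dual.}
A tuple $a=(a_1,\dots,a_n)$ of real polynomials is \emph{admissible} if
\[
\deg a_i\le\tau_i\ \text{ for all }i,\qquad a(\xi)\in\cK\ \text{ for all }\xi\in[-1,1].
\]
With $\sigma_a=\sum_ia_i$, we define
\begin{equation}\label{eq:ystar}
y_*=\inf\{y>1:\ \sigma_a(y)=0\text{ for some admissible }a\},\qquad r_*=\arcosh y_*.
\end{equation}
The admissible tuples form a compact set on which $\sigma_a(1)>0$. Hence $y_*>1$, and the infimum is attained if it is finite. If no root exists, we set $y_*=r_*=\infty$ and $1/\infty=0$.

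The next lemma is the dual form of \eqref{eq:ystar}.

\begin{lemma}\label{lem:dual}
Let $1<y<y_*$. There are finitely many nodes $\xi_j\in[-1,1]$ and vectors $b_j\in\RR^{n+1}$, depending only on $\cK$, the response times and $y$, with the following property. For quadratics satisfying Assumption \ref{ass:K} and any real function $q$ on $[-1,1]$, let
\begin{equation}\label{eq:Phi}
E_j=b_{j0}I+\sum_{i=1}^nb_{ji}H_i,\qquad \Phi[q]=\sum_j(y-\xi_j)\,q(\xi_j)\,E_j.
\end{equation}
Then:
\begin{itemize}
\item[(a)] each $E_j$ is positive semidefinite, so $q\le q'$ implies $\Phi[q]\preceq\Phi[q']$;
\item[(b)] $\Phi[1/(y-\xi)]=\sum_jE_j=H$;
\item[(c)] if $q$ is a polynomial, then $\Phi[q]$ is a known linear combination of $I$ and those $H_i$ with $\tau_i\le\deg q$.
\end{itemize}
\end{lemma}

Thus a polynomial of degree $k$ yields a surrogate matrix that can be applied in $k$ rounds. In particular, $\Phi[1]\succeq(y-1)H$ is positive definite and involves only $I$ and Newton-type agents.

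\section{Algorithm}
This section turns $\Phi$ into two methods. Both use the polynomial of degree $m-1$
\begin{equation}\label{eq:p}
p_m(\xi)=\frac{1-T_m(\xi)/T_m(y)}{y-\xi},\quad\text{which satisfies}\quad
|(y-\xi)p_m(\xi)-1|\le\frac1{T_m(y)}\ \text{ on }[-1,1].
\end{equation}

\subsection{CHEF for Pipelined Agents}
Algorithm \ref{alg} sends one vector to all agents in each round. By Lemma \ref{lem:dual}(c), the product $M_jv^{k-j}$ involves only agents with $\tau_i\le j$, and they received $v^{k-j}$ exactly $j$ rounds earlier. After the first gradient, the method therefore never waits.

\begin{algorithm}[ht]
\caption{CHEF: Chebyshev Heterogeneous Framework}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $y\in(1,y_*)$ and a horizon $N\ge0$.
\State Write $M_0=\Phi[1]$, $M_j=2\Phi[T_j]$ for $j\ge1$, and $p_{N+1}=\sum_{k=0}^Nc_kT_k$.
\State Collect $g=\nabla f(0)$ and set $v^0=M_0^{-1}g$. \Comment{time $\bt$}
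\For{$k=1,\dots,N$}
\State Request $H_iv^{k-1}$ from every agent $i$. \Comment{time $\bt+k-1$}
\State $v^k=-M_0^{-1}\sum_{j=1}^kM_jv^{k-j}$. \Comment{time $\bt+k$}
\EndFor
\State \textbf{Output:} $\hat x=-(y^2-1)\big(c_0v^0+\frac12\sum_{k=1}^Nc_kv^k\big)$.
\end{algorithmic}
\end{algorithm}

\subsection{CHEF-R for Serial Agents}
Serial agents need a method that calls slow agents rarely. We use the following form of the multilevel recursion of \cite{amli}. Its condition number grows only linearly with the number of levels.

\begin{lemma}\label{lem:rec}
Let $B_0,\dots,B_J\succ0$ satisfy $\alpha_jB_{j-1}\preceq B_j\preceq\alpha_j\nu_j^2B_{j-1}$ for known $\alpha_j>0$ and positive integers $\nu_j$. There is a symmetric matrix $R$ with $B_J^{-1}/(J+1)\preceq R\preceq B_J^{-1}$ that can be applied using solves with $B_0$ and at most $\nu_j\cdots\nu_J$ products with each $B_j$, $j\ge1$.
\end{lemma}

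We obtain a suitable chain from $\Phi$. Define the normalized Fej\'er polynomials
\[
u_l=\prod_{k=0}^{l-1}\frac{1+T_{2^k}}2,\qquad \deg u_l=2^l-1.
\]
The identity $1-T_{2m}=2(1-T_m)(1+T_m)$ gives
\begin{equation}\label{eq:u}
(1-\xi)u_l=4^{-l}(1-T_{2^l}),\qquad 0\le u_{l+1}\le u_l\le u_0=1\ \text{ on }[-1,1].
\end{equation}
Let $K\ge0$ be the least integer with $1+4^{-K}<y_*$. Take $y=1+4^{-K}$ and $J=\min\{K,\lceil\log_2\bt\rceil\}$, and set
\[
q_j=1+3\sum_{l=1}^j4^{l-1}u_l^2,\qquad C_j=\Phi[q_j],\qquad m_j=2^{K+j+2},\qquad \hat H_j=\Phi[p_{m_j}].
\]
CHEF-R has three stages, and it only ever applies matrices to vectors.
\begin{enumerate}
\item Define $R$ by Lemma \ref{lem:rec} for the chain $C_0,\dots,C_J,\hat H_0$.
\item Define $S_0$ by Chebyshev iteration for $\hat H_0$ with preconditioner $R$, using enough steps to place the spectrum of $S_0\hat H_0$ in $[7/8,9/8]$.
\item Define the Newton--Schulz iterates $S_{j+1}=2S_j-S_j\hat H_{j+1}S_j$. For accuracy $\varepsilon$, output $-S_j\nabla f(0)$ for the least $j\ge0$ with $2^j\ge\log_2(1/\varepsilon)$.
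\end{enumerate}

\subsection{Relation of CHEF to Existing Methods}
The solve with $M_0$ has the form of a regularized Newton step, as in \cite{dish,disco}. The differences are that its weights come from the dual certificate, and that each slower agent enters through its own delayed filter. CHEF-R is an ordinary recursive preconditioner. Its new ingredient is a chain that competes with every other method.

\section{Theoretical Convergence}
We now state the main results. Complete proofs are in the appendices.

\begin{theorem}[Optimal Rate]\label{thm:main}
Under Assumptions \ref{ass:K} and \ref{ass:time}, for quadratic objectives, pipelined agents and every $t\ge\bt$,
\[
\frac1{T_t(y_*)}\ \le\ e(t)\ \le\ \frac1{T_{t-\bt+1}(y_*)}.
\]
In particular, $e(t)^{1/t}\to e^{-r_*}$. In high dimension, the minimax time to relative error $\varepsilon\in(0,1)$ lies between $\arcosh(1/\varepsilon)/r_*$ and $\bt+\arcosh(1/\varepsilon)/r_*$.
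\end{theorem}

\begin{proof}[Proof Sketch of Theorem \ref{thm:main}]
The argument has three steps.

\vskip2pt
\noindent\textit{Step 1: From a Certificate to a Method.}
The series $M(z)=\sum_jM_jz^j$ has positive definite Hermitian part in the unit disk, and it equals a multiple of $H$ at $z=e^{-\arcosh y}$. Its inverse is therefore represented by a positive measure, to which we apply \eqref{eq:p}.

\begin{proposition}\label{prop:up}
For quadratics under Assumptions \ref{ass:K} and \ref{ass:time}, Algorithm \ref{alg} with pipelined agents stops at time $\bt+N$, and $\|\hat x-\xo\|_H\le\|\xo\|_H/T_{N+1}(y)$.
\end{proposition}

\noindent\textit{Step 2: From a Root to a Hard Instance.}
We take $H_i=a_i(X)$ for an extremal tuple $a$ and a hidden matrix $X$. Whichever agents it calls, a method gains at most one power of $X$ per round. Yet it has to invert $y_*I-X$.

\begin{proposition}\label{prop:low}
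Let $y_*<\infty$, $t\ge1$, $Q=nt+1$, and $d=(t+1)p$ for an integer $p\ge Q$. There is a random quadratic instance satisfying Assumption \ref{ass:K}, with $\|\xo\|_H=1$, on which every method with pipelined agents that stops at time $t$ has
\[
\mathbb E\|\hat x-\xo\|_H\ge\frac{1-(t+1)Q/p}{T_t(y_*)}.
\]
\end{proposition}

\noindent\textit{Step 3: Passing to the Limit.}
Let $y\uparrow y_*$ in Proposition \ref{prop:up} and $p\to\infty$ in Proposition \ref{prop:low}. For the upper bound on time, take $N=\lfloor\arcosh(1/\varepsilon)/r_*\rfloor$ and $y$ close enough to $y_*$.
\end{proof}

No method can guarantee relative error below one before time $\bt$, since it has not seen the sign of the slowest agent's linear term. For $\varepsilon\le1/2$, the minimax time is thus $\Theta(\bt+r_*^{-1}\log(1/\varepsilon))$. The next theorem shows that pipelining accounts for little of this performance.

\begin{theorem}[Serial Agents]\label{thm:serial}
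Under Assumptions \ref{ass:K} and \ref{ass:time}, for quadratic objectives, serial agents and $\varepsilon\le1/2$, CHEF-R achieves $\|\hat x-\xo\|_H\le\varepsilon\|\xo\|_H$ in time
\[
\bt+O\Big((1+r_*^{-1})\,\log^{3/2}(2\bt)\,\log(1/\varepsilon)\Big).
\]
If $r_*\le1$, this is within a factor $O(\log^{3/2}(2\bt))$ of the high-dimensional minimax time.
\end{theorem}

Both methods can be restarted to handle general objectives.

\begin{corollary}\label{cor:smooth}
Let Assumptions \ref{ass:K} and \ref{ass:time} hold, with $f_i$ not necessarily quadratic. For each $r\in(0,r_*)$, there is a method for pipelined agents whose iterate $x^t$ at time $t$ satisfies, from every starting point,
\[
\limsup_{t\to\infty}\|x^t-\xo\|^{1/t}\le e^{-r}.
\]
For serial agents, the same holds with $r=c\min\{1,r_*\}/\log^{3/2}(2\bt)$, where $c>0$ is absolute.
\end{corollary}

\section{Case Studies}\label{sec:cases}
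We now evaluate $r_*$ analytically in three families of systems. The conclusions about minimax time refer to high-dimensional quadratics.

\vskip4pt
\noindent\textit{Setup 1: Two Types of Agents.}
As in DISH, a set $S$ of agents is Newton-type, and the others compute one gradient per round.

\begin{corollary}\label{cor:two}
Let $\tau_i=0$ on a proper subset $S$ of the agents, and $\tau_i=1$ elsewhere. Define
\[
\kappa_S=\max\Big\{\frac{\sum_ia_i}{\sum_ia_i'}:\ a,a'\in\cK,\ a_i=a_i'\text{ for all }i\in S\Big\}.
\]
Then $e(t)=1/T_t\big(\frac{\kappa_S+1}{\kappa_S-1}\big)$ for all $t\ge1$.
\end{corollary}

The relevant condition number is the one that remains once the curvatures of the Newton-type agents are fixed. For $\cK=[s,\ell]^n$, it equals $1+(1-|S|/n)(\ell/s-1)$. Without similarity, upgrading half of the agents therefore saves only a constant factor.

\vskip4pt
\noindent\textit{Setup 2: Pairwise Similarity and Arbitrary Speeds.}
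Let $0<s<\ell$, let $\delta$ be a pseudometric on the agents, and take $\cK=\{a\in[s,\ell]^n:|a_i-a_j|\le\delta_{ij}\text{ for all }i,j\}$. With an empty minimum equal to $\infty$, define
\[
d_t(i)=\min\Big\{\ell-s,\ \min_{j:\,\tau_j<t}\delta_{ij}\Big\},\qquad
\Lambda(t)=\frac1n\sum_id_t(i),\qquad \mathcal I=\sum_{t=1}^{\bt}t\,\Lambda(t).
\]
Thus $\Lambda(t)$ is the average distance to the most similar agent that answers in fewer than $t$ rounds.

\begin{corollary}\label{cor:metric}
In Setup 2, $\min\{\bt^{-2},s/(64\mathcal I)\}\le y_*-1\le16s/\mathcal I$. Consequently,
\[
\bt+r_*^{-1}=\Theta\big(\bt+\sqrt{\mathcal I/s}\big).
\]
\end{corollary}

With two types of agents, $\mathcal I=\Lambda(1)$ is the $k$-median cost of the Newton-type set. For example, let $\delta_{ij}=(\ell-s)|i-j|/n$ and upgrade $k$ evenly spaced agents, with $1\le k\le n/2$. Then $1+r_*^{-1}=\Theta(1+\sqrt{\ell/(ks)})$. In this model, the benefit of adding Newton-type agents, observed numerically in \cite{dish}, follows a square-root law.

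\vskip4pt
\noindent\textit{Setup 3: A Hierarchy with Multiplicative Similarity.}
Fix $\chi>1$ and $m\ge1$. Agents $0,\dots,m$ have $\tau_j=2^j$, and $\cK$ encodes
\begin{equation}\label{eq:hier}
H_j\succeq0,\qquad 4^{-m}I\preceq H\preceq I,\qquad H\preceq\chi(H_0+\dots+H_j)+4^{-j}I\quad\text{for all }j.
\end{equation}
Put $\kappa=4^m$. At each level, the next agent's time $2^{j+1}$ multiplied by the usual iteration count $\sqrt{4^{-j}/4^{-m}}$ equals $2\sqrt\kappa$. One might therefore expect time $\sqrt\kappa$ per digit, up to logarithms. No method achieves this.

\begin{corollary}\label{cor:hier}
In Setup 3, there are $c,C>0$, depending only on $\chi$, such that
\[
c\ \le\ \frac{r_*^{-1}}{\sqrt\kappa\,\exp\sqrt{\tfrac12\ln\chi\,\ln\kappa}}\ \le\ C(\ln\kappa)^{3/4}.
\]
The upper bound is achieved with serial agents.
\end{corollary}

Factors of the form $\exp(\sqrt{\log\kappa})$ commonly arise when an analysis loses a constant at each level of a recursion. Here the factor belongs to the problem itself, including the constant in its exponent.

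\section{Final Remarks and Future Work}
For high-dimensional quadratics with pipelined agents, the root in \eqref{eq:ystar} determines exactly how much heterogeneous computation can improve the linear rate. When $r_*\le1$, a recursive preconditioner obtains this improvement with serial agents, up to a polylogarithmic factor.

Three questions remain. We do not know whether the factor $\log^{3/2}(2\bt)$ can be removed. Our guarantees for non-quadratic objectives are only asymptotic. Finally, network delays can be added to the response times in our upper bounds, but the resulting method need not be optimal when communication dominates the cost.

\appendix
\section{Proof of Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Let $V$ be the finite-dimensional space of pairs $(a_0,a)$, where $a_0\in\RR$ and $a$ is a tuple of polynomials with $\deg a_i\le\tau_i$. Let $\mathcal D$ be the convex cone generated by the functionals
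\[
(a_0,a)\mapsto b_0a_0+\sum_ib_ia_i(\xi),
\]
where $\xi\in[-1,1]$ and the affine function with coefficients $b$ is nonnegative on $\cK$.

The cone over $\{1\}\times\cK$ is closed because $\cK$ is compact. By the bipolar theorem, $(a_0,a)$ lies in the dual cone $\mathcal D^*$ exactly when $(a_0,a(\xi))$ lies in that cone for all $\xi\in[-1,1]$. Hence $\mathcal D^*$ consists of the nonnegative multiples of pairs $(1,a)$ with $a$ admissible.

For admissible $a$, the polynomial $\sigma_a$ is positive at $1$ and has no root in $(1,y]$. The functional $(a_0,a)\mapsto\sum_ia_i(y)$ is therefore strictly positive on $\mathcal D^*\setminus\{0\}$. It lies in the interior of $\mathcal D^{**}=\overline{\mathcal D}$, and so, by convexity, in $\mathcal D$. Write it as a finite sum of generators $(\xi_j,b_j)$. Comparing components gives
\begin{equation}\label{eq:mom}
\sum_jb_{j0}=0,\qquad \sum_jb_{ji}\,p(\xi_j)=p(y)\quad\text{whenever }\deg p\le\tau_i.
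\end{equation}
Assumption \ref{ass:K} gives $v^\top E_jv\ge0$ for unit $v$, which is (a). Taking $p=1$ in \eqref{eq:mom} gives (b). If $\tau_i>\deg q$, taking $p=(y-\xi)q$ shows that $H_i$ has coefficient zero in $\Phi[q]$, which is (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rec}]
Set $R_0=B_0^{-1}$, and suppose that $B_{j-1}^{-1}/j\preceq R_{j-1}\preceq B_{j-1}^{-1}$. The spectrum of $R_{j-1}B_j$ lies in $[\alpha_j/j,\alpha_j\nu_j^2]$. Let $P$ be the shifted Chebyshev polynomial of degree $\nu_j$ for this interval, normalized by $P(0)=1$. Its maximum modulus on the interval is
\[
\eta=\frac1{\cosh\big(2\nu_j\artanh(1/(\nu_j\sqrt j))\big)}\le\frac1{\cosh(2/\sqrt j)},
\]
with $\eta=0$ if the interval is a point. Define $R_j=(I-P(R_{j-1}B_j))B_j^{-1}/(1+\eta)$.

This matrix is symmetric. Since $P(0)=1$, it can be applied with $\nu_j$ applications of $R_{j-1}$ and $\nu_j-1$ products with $B_j$. The eigenvalues of $R_jB_j$ are at most $1$ and at least
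\[
\frac{1-\eta}{1+\eta}\ge\tanh^2(1/\sqrt j)\ge\frac1{j+1},
\]
where we used $\coth^2u=1+\sinh^{-2}u\le1+u^{-2}$. Take $R=R_J$.
\end{proof}

\section{Proof of Propositions}

\begin{proof}[Proof of Proposition \ref{prop:up}]
The timing was checked before Algorithm \ref{alg}. For $|z|<1$ and $\xi=\cos\omega$, put
\[
P_\xi(z)=1+2\sum_{k\ge1}T_k(\xi)z^k=\frac{1-z^2}{1-2\xi z+z^2}.
\]
This is the average of the two functions $(1+ze^{\pm\mathrm i\omega})/(1-ze^{\pm\mathrm i\omega})$, so its real part is positive. By \eqref{eq:Phi},
\[
M(z)=\sum_{k\ge0}M_kz^k=\sum_j(y-\xi_j)P_{\xi_j}(z)E_j.
\]
Lemma \ref{lem:dual}(a) and (b) show that $M(z)$ has positive definite Hermitian part. Thus $Y(z)=M(z)^{-1}=\sum_kY_kz^k$ is analytic in the disk and also has positive definite Hermitian part. Its coefficients are real and symmetric. Comparing coefficients in $M(z)Y(z)=I$ gives $v^k=Y_kg$. Hence
\[
\hat x=-Rg,\qquad R=(y^2-1)\Big(c_0Y_0+\frac12\sum_{k=1}^Nc_kY_k\Big).
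\]

Fix $w\in\RR^d$. The function $w^\top Y(z)w$ has nonnegative real part and real coefficients. Herglotz's theorem represents such a function as $\int(e^{\mathrm i\omega}+z)/(e^{\mathrm i\omega}-z)\,d\mu$ for a positive measure on the circle. Taking real parts of the coefficients and substituting $\xi=\cos\omega$, we obtain a positive measure $\mu$ on $[-1,1]$ with
\[
w^\top Y(z)w=\int P_\xi(z)\,d\mu(\xi).
\]
Comparing coefficients yields $w^\top Rw=(y^2-1)\int p_{N+1}\,d\mu$.

At $\rho=y-\sqrt{y^2-1}$, we have $P_\xi(\rho)=\sqrt{y^2-1}/(y-\xi)$, so $M(\rho)=\sqrt{y^2-1}\,H$. It follows that
\[
w^\top H^{-1}w=\sqrt{y^2-1}\;w^\top Y(\rho)w=(y^2-1)\int\frac{d\mu(\xi)}{y-\xi}.
\]
Now \eqref{eq:p} gives $|w^\top(R-H^{-1})w|\le w^\top H^{-1}w/T_{N+1}(y)$. Since $R$ is symmetric and $w$ is arbitrary, $\|I-RH\|_H\le1/T_{N+1}(y)$. The claim follows from $g=-H\xo$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}]
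\textit{The instance.}
Take an admissible $a$ with $\sigma_a(y_*)=0$, and write $\sigma_a(\xi)=(y_*-\xi)h(\xi)$. Then $\deg h\le\bt-1$.

In this proof, let $\xi_j=\cos(j\pi/t)$ for $0\le j\le t$, and let $L_j$ be the Lagrange basis at these nodes. The sign of $L_j(y_*)$ is $(-1)^j=T_t(\xi_j)$, so the numbers $w_j=|L_j(y_*)|/T_t(y_*)$ sum to one. Every polynomial $P$ of degree at most $t$ with $P(y_*)=1$ satisfies
\begin{equation}\label{eq:lag}
1=\sum_jL_j(y_*)P(\xi_j)\le T_t(y_*)\Big(\sum_jw_jP(\xi_j)^2\Big)^{1/2}.
\end{equation}

Let $D$ be diagonal, with each eigenvalue $\xi_j$ repeated $p$ times, and let $\Pi_j$ be its spectral projections. Choose $b$ with $\|\Pi_jb\|^2=w_j(y_*-\xi_j)^2/\sigma_a(\xi_j)$. Draw a Haar-distributed orthogonal matrix $U$, and put $X=UDU^\top$ and $H_i=a_i(X)$. Let $f_i(x)=\frac12x^\top H_ix$, and add the term $-x^\top h(X)Ub$ to one agent with $\tau_i=\bt$.

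For unit $v$, the vector $(v^\top H_iv)_i$ is a convex combination of the points $a(\xi_j)$. Hence Assumption \ref{ass:K} holds. Moreover,
\[
\xo=U(y_*I-D)^{-1}b,\qquad\|\xo\|_H^2=\sum_jw_j=1.
\]
Newton-type agents have constant $a_i$, so their functions carry no information about $U$.

\textit{What a method can learn.}
Condition on the method's random seed. It presents at most $Q$ relevant points: its requests to gradient-type agents before time $t$, and its output. Draw independent standard Gaussian vectors $g_1,\dots,g_Q$, and let
\[
V_k=\operatorname{span}\{b,Db,\dots,D^{k-1}b\},\qquad V_0=\{0\}.
\]

We sample $U$ gradually. At time $k$, its restriction to $Z=V_k+G$ has been drawn, where $G$ is a $D$-invariant subspace that is initially zero. Conditionally on the history, $U$ is uniform among the orthogonal matrices with this restriction.

Suppose that the method presents $v$ at time $k$, and let $v^\perp$ be its component orthogonal to $UZ$. If $v^\perp\ne0$, then $U^\top v^\perp/\|v^\perp\|$ is conditionally uniform on the unit sphere of $Z^\perp$. We generate it by normalizing the projection onto $Z^\perp$ of the next unused Gaussian vector $g_l$. We then add all $\Pi_jg_l$ to $G$ and draw $U$ on the enlarged space from its conditional law. We likewise extend $U$ when $k$ increases. These steps preserve the conditional uniformity of $U$, and they ensure that $U^\top v\in V_k+G$.

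The answer of agent $i$ to this request is $U$ applied to an already determined vector of $V_{k+\tau_i}+G$. Indeed, $\deg a_i\le\tau_i$, and $h(D)b\in V_{\bt}$. The answer is therefore determined by the part of $U$ drawn by the time it is due, and it reveals nothing more. At the end,
\[
U^\top\hat x\in q(D)b+\bar G,\qquad \bar G=\operatorname{span}\{\Pi_jg_l:0\le j\le t,\ 1\le l\le Q\},
\]
for some polynomial $q$ of degree at most $t-1$.

\textit{The error.}
The space $\Pi_j\bar G$ is a uniformly random $Q$-dimensional subspace of a $p$-dimensional eigenspace. Let $\eta_j$ be the fraction of $\|\Pi_jb\|^2$ captured by projection onto it, so that $\mathbb E\eta_j=Q/p$. The projection onto $\bar G^\perp$ commutes with $D$. Applying it to $U^\top(\hat x-\xo)$, and writing $P=1-(y_*-\xi)q$, gives
\[
\|\hat x-\xo\|_H^2\ge\sum_jw_j(1-\eta_j)P(\xi_j)^2\ge\frac{1-\max_j\eta_j}{T_t(y_*)^2},
\]
where the last step is \eqref{eq:lag}. Use $\sqrt{1-\max_j\eta_j}\ge1-\sum_j\eta_j$ and take expectations.
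\end{proof}

\section{Proof of Theorem \ref{thm:serial}}

\begin{proof}
If $K\ge1$, minimality gives $4^{1-K}\ge y_*-1\ge r_*^2/2$. Thus $2^K=O(1+r_*^{-1})$ in all cases. Also $\arcosh y\ge2^{-K}$, because $\cosh u\le1+u^2$ on $[0,1]$.

\textit{The chain.}
On $[-1,1]$, \eqref{eq:u} gives $4^ju_j^2\le q_j\le4^j$. Therefore $q_j\le q_{j+1}\le4q_j$, and
\begin{equation}\label{eq:chain}
C_j\preceq C_{j+1}\preceq4C_j.
\end{equation}

Put $w=(1-\xi)/2\in[0,1]$, so that $y-\xi=4^{-K}+2w$. By \eqref{eq:u}, $u_l\le\min\{1,1/(4^lw)\}$. Hence
\[
wq_K\le\sum_{l\ge0}\min\{4^lw,(4^lw)^{-1}\}\le\frac83,
\]
and $(y-\xi)q_K\le1+16/3<7$.

For a lower bound, the inequality $(1-T_m)/2\le m^2w$ gives $u_l^2\ge1-\frac23\,4^lw$. Take the largest $l\in\{0,\dots,K\}$ with $4^lw\le1$. Then $q_K\ge4^lu_l^2\ge4^l/3$. Either $l=K$ or $4^lw>1/4$, and in both cases $(y-\xi)q_K\ge1/6$. Lemma \ref{lem:dual} now gives $H/6\preceq C_K\preceq7H$. With \eqref{eq:chain}, we obtain
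\begin{equation}\label{eq:last}
C_J/7\preceq H\preceq6\cdot4^{K-J}C_J.
\end{equation}
By \eqref{eq:p},
\begin{equation}\label{eq:eta}
(1-\eta_j)H\preceq\hat H_j\preceq(1+\eta_j)H,\qquad
\eta_j=\frac1{T_{m_j}(y)}\le2e^{-4\cdot2^j}\le\frac18\,2^{-2^j}.
\end{equation}

\textit{Constant accuracy.}
We have $\eta_0\le1/16$ and $42\cdot17/15<49$. By \eqref{eq:chain}--\eqref{eq:eta}, Lemma \ref{lem:rec} applies to $C_0,\dots,C_J,\hat H_0$ with degrees $2,\dots,2,\,7\cdot2^{K-J}$.

By Lemma \ref{lem:dual}(c), solves with $C_0$ are immediate, a product with $C_j$ takes at most $2^{j+1}$ rounds, and a product with $\hat H_0$ takes at most $\min\{m_0,\bt\}\le4\cdot2^J$ rounds. We perform products one after another, so serial agents suffice. One application of $R$ takes at most $28(J+1)2^K$ rounds.

The spectrum of $R\hat H_0$ lies in $[1/(J+2),1]$, so stage 2 needs $O(\sqrt{J+2})$ steps. Thus $S_0$ is symmetric and can be applied in time $t_0=O((J+1)^{3/2}2^K)$. By \eqref{eq:eta}, $\|I-S_0H\|_H\le1/4$.

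\textit{High accuracy.}
Let $\varepsilon_j=\|I-S_jH\|_H$. The identity
\[
I-S_{j+1}H=(I-S_jH)^2+S_j(\hat H_{j+1}-H)S_jH
\]
gives $\varepsilon_{j+1}\le\varepsilon_j^2+(1+\varepsilon_j)^2\eta_{j+1}$. By induction and \eqref{eq:eta}, $\varepsilon_j\le\frac12\,2^{-2^j}$.

The time $t_j$ to apply $S_j$ satisfies $t_j\le2t_{j-1}+\min\{m_j,\bt\}$. Therefore
\[
2^{-j}t_j\le t_0+\sum_{l\ge1}\min\{m_0,2^{-l}\bt\}\le t_0+m_0\lceil\log_2\bt\rceil+1.
\]
The final index has $\varepsilon_j\le\varepsilon$ and $2^j\le2\log_2(1/\varepsilon)$. Adding $\bt$ rounds for $\nabla f(0)$ proves the time bound. The optimality statement follows from Theorem \ref{thm:main} and the observation after it.
\end{proof}

\section{Proof of Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
Let $s_f$ and $\ell_f$ be the minimum and maximum of $\sum_ia_i$ on $\cK$. Fix $y\in(\cosh r,y_*)$ and a horizon $N$.

In an epoch that starts at $x$, run Algorithm \ref{alg} with $g=\nabla f(x)$. Newton-type agents use their Hessians at $x$. Every other product $H_iv$ is replaced by $\nabla f_i(x+v)-\nabla f_i(x)$. Add the output to $x$ to obtain $x'$, and let $x''=x-\nabla f(x)/\ell_f$. Evaluate the gradients at both points and keep the point with the smaller gradient norm. Each epoch takes at most $N+2\bt$ rounds after the first gradient is known.

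Since $\|\nabla f(x'')\|\le(1-s_f/\ell_f)\|\nabla f(x)\|$, the iterates converge to $\xo$. An epoch has a fixed number of operations, and $M_0\succeq(y-1)s_fI$. All its vectors $v^k$ are therefore $O(\|x-\xo\|)$. Continuity of the Hessians gives
\[
x'-\xo=(I-RH)(x-\xo)+o(\|x-\xo\|),
\]
where $H$ and $R$ are the matrices in the proof of Proposition \ref{prop:up}, formed at $\xo$. Hence
\[
\|\nabla f(x')\|\le\Big(\frac{\sqrt{\ell_f/s_f}}{T_{N+1}(y)}+o(1)\Big)\|\nabla f(x)\|.
\]
For large fixed $N$, the leading factor is below $e^{-r(N+2\bt)}$. Strong convexity then proves the first claim. For serial agents, apply the same argument to CHEF-R with a sufficiently small fixed $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
Admissible tuples are the affine parametrizations of segments in $\cK$ whose endpoints agree on $S$. For such a tuple, put $k=\sigma_a(-1)/\sigma_a(1)$. The affine function $\sigma_a$ has a root above $1$ exactly when $k>1$, and that root is $(k+1)/(k-1)$. Thus $y_*=(\kappa_S+1)/(\kappa_S-1)$. The two bounds in Theorem \ref{thm:main} coincide because $\bt=1$.
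\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:metric}]
The function $\Lambda$ is nonincreasing and vanishes for $t>\bt$.

\textit{Lower bound on $y_*$.}
If $\deg p\le m$ and $|p|\le1$ on $[-1,1]$, then $|p'(\xi)|\le T_m'(\xi)$ for $\xi\ge1$ \cite{rivlin}. Consequently,
\begin{equation}\label{eq:markov}
|p(y)-p(1)|\le T_m(y)-1\le2m^2(y-1)\quad\text{if }0\le m^2(y-1)\le1.
\end{equation}
Let $a$ be admissible. In the average $\sigma_a/n$, replace each $a_i$ by the constant $s$ or by some $a_j$ with $\tau_j<2^k$, whichever attains $d_{2^k}(i)$. The result $F_k$ has degree below $2^k$ and is within $\Lambda(2^k)$ of $\sigma_a/n$ on $[-1,1]$. In particular, $F_0$ is constant, and $F_k=\sigma_a/n$ for large $k$.

Each difference $F_{k+1}-F_k$ has degree at most $\min\{2^{k+1},\bt\}$ and modulus at most $2\Lambda(2^k)$ on $[-1,1]$. For $0<y-1\le\bt^{-2}$, summing \eqref{eq:markov} gives
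\[
\frac{\sigma_a(y)}n\ge s-16(y-1)\sum_{k\ge0}4^k\Lambda(2^k)\ge s-64(y-1)\mathcal I.
\]
The last step groups the terms of $\mathcal I$ by $2^{k-1}<t\le2^k$. This proves the lower bound.

\textit{Upper bound on $y_*$.}
Let $t_l=2^{l+1}-1$ and
\[
a_i=s+\sum_{l\ge0}d_{t_l}(i)\,(u_l-u_{l+1}).
\]
The $l$th term has degree at most $t_l$ and vanishes if $\tau_i<t_l$. Each vector $(s+d_t(i))_i$ lies in $\cK$ by the triangle inequality. By \eqref{eq:u}, for $\xi\in[-1,1]$ the point $a(\xi)$ is a convex combination of these vectors and $(s,\dots,s)$. Hence $a$ is admissible.

For $y>1$, we have $u_l(y)\ge1$ and $T_{2^l}(y)-1\ge4^l(y-1)$. Since $u_l-u_{l+1}=u_l(1-T_{2^l})/2$,
\[
\frac{\sigma_a(y)}n\le s-\frac{y-1}2\sum_l4^l\Lambda(t_l)\le s-\frac{(y-1)\mathcal I}{16}.
\]
Here we grouped the terms of $\mathcal I$ by $t_l\le t<t_{l+1}$. If $\mathcal I>0$, then $\sigma_a$ has a root in $(1,1+16s/\mathcal I]$. If $\mathcal I=0$, the upper bound is trivial.

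The estimate for $r_*$ follows from $\min\{1,\sqrt{y_*-1}\}\le r_*\le\sqrt{2(y_*-1)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hier}]
Put $\lambda=\log_2\chi$. The denominator in the statement equals $2^{m+\sqrt{\lambda m}}$.

\textit{Lower bound.}
Let $W_l=4^{\sqrt{\lambda l}}$, $w_0=1$, and $w_l=W_l-W_{l-1}$ for $l\ge1$. Put $\Gamma=\sum_{l\ge0}W_l4^{-l}<\infty$ and $\gamma=1/(8\chi\Gamma)$. Define
\[
a_0=4^{-m}+\gamma(1-\xi),\qquad a_l=\gamma w_l(1-\xi)u_l\quad(1\le l\le m).
\]
Then $\deg a_l=2^l$. On $[-1,1]$, \eqref{eq:u} gives $a_l\ge0$ and $4^{-m}\le\sigma_a\le4^{-m}+2\gamma\Gamma\le1$.

To check the last constraint in \eqref{eq:hier}, fix $j$ and let $k=j+\lfloor\sqrt{\lambda j}\rfloor$. Since $\sqrt{\lambda k}\le\sqrt{\lambda j}+\lambda/2$, we have $W_k\le\chi W_j$. The monotonicity in \eqref{eq:u} gives
\[
\sum_{j<l\le k}w_lu_l\le(\chi-1)W_ju_j\le(\chi-1)\sum_{l\le j}w_lu_l.
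\]
For the remaining terms, $W_{k+l}\le W_kW_l$ and $W_j4^{j-k}\le4$ give
\[
\gamma\sum_{l>k}w_l(1-\xi)u_l\le2\gamma\Gamma W_k4^{-k}\le8\gamma\Gamma\chi\,4^{-j}=4^{-j}.
\]
Together these show that $\sigma_a\le\chi(a_0+\dots+a_j)+4^{-j}$, so $a$ is admissible.

For $y>1$, we have $\sigma_a(y)\le4^{-m}-\gamma W_m(y-1)$. Therefore $y_*-1\le4^{-m}/(\gamma W_m)$, and $r_*^{-1}\ge\sqrt{\gamma/2}\;2^{m+\sqrt{\lambda m}}$.

\textit{Upper bound.}
Let $\beta=1/(\chi-1)$ and $A_k=H_0+\dots+H_k+\beta4^{-k}I$. Since $1+\beta=\chi\beta$, \eqref{eq:hier} gives
\[
\beta I\preceq A_0\preceq\chi\beta I,\qquad
4^{j-k}A_j\preceq A_k\preceq\chi A_j\ \ (j<k),\qquad
H\preceq A_m\preceq(1+\beta)H.
\]
Choose $0=k_0<\dots<k_J=m$ with gaps $g_j=k_j-k_{j-1}=\lceil\lambda j/2\rceil$, shortening the last gap if necessary. Then $\lambda J(J-1)/4\le m$, so $\lambda J/2\le\sqrt{\lambda m}+\lambda/2$.

Apply Lemma \ref{lem:rec} to $I,A_{k_0},\dots,A_{k_J}$. Use degree $\lceil\sqrt\chi\rceil$ for $A_{k_0}$. For $A_{k_j}$ with $j\ge1$, use degree $\lceil\sqrt\chi\,2^{g_j}\rceil\le2^{\lambda/2+g_j}(1+2^{-g_j})$. The product $\prod_j(1+2^{-g_j})$ is bounded in terms of $\chi$.

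A product with $A_{k_j}$ takes $2^{k_j}$ rounds. In one application of $R$, the time spent on level $j\ge1$ is therefore
\[
O\big(2^{k_j}\,2^{m-k_{j-1}}\,2^{\lambda(J-j+1)/2}\big)=O\big(2^{m+\lambda J/2}\big)=O\big(2^{m+\sqrt{\lambda m}}\big).
\]
The same bound holds for level $0$. There are $J+1=O(\sqrt m)$ levels, and the ratio of the extreme eigenvalues of $RH$ is at most $(J+2)(1+\beta)$. Hence $O(m^{1/4})$ preconditioned Chebyshev steps halve the error, in total time $O(m^{3/4}2^{m+\sqrt{\lambda m}})$.

Repeating this procedure gives a linear rate with serial agents in every dimension. By Theorem \ref{thm:main}, its exponent is at most $r_*$. This proves the upper bound on $r_*^{-1}$.
\end{proof}

\end{document}
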